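# A SHARP WORST-CASE LIMIT ON POLYNOMIAL-TIME MULTIPATH MITIGATION IN SPECTRUM ESTIMATION, UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Auto-Regressive (AR) source received together with a few echoes can often be recovered by searching for the sparsest explanation of the received correlations. We show that in the worst case, unless NP = RP, a polynomial-time method retains none of the benefit of this search.

The setting is a noiseless Gaussian source of growing order $P$, with integer delays and echo gains of total magnitude at most $\gamma<1$. We consider well-conditioned instances in which sparsity determines the source stably. They have at most $P^\varepsilon$ paths, spacing at least $P^{1-\varepsilon}$ and delay spread at most $P^{1+\varepsilon}$. The search attains Itakura-Saito error $O(P^{1+2\varepsilon}\log N/N)$ from $N\ge P^{1+2\varepsilon}$ samples. A rescaled correlogram, which ignores the echoes, attains $-\log(1-\gamma^2)+o(1)$. Unless NP = RP, no polynomial-time estimator guarantees a smaller constant, even with exact correlations or several sensors.

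The same limit holds on instances where Yeredor's $\ell_0$ criterion returns the true source. In contrast, identifiable instances with spacing proportional to $P$ can be solved in polynomial time.

## 1. INTRODUCTION

All-pole models are a standard tool of spectrum estimation, and the Yule-Walker equations fit them at little cost [2]. Reflections along the propagation path add zeros to the received spectrum and bias the fit. The Modified Yule-Walker equations remove the bias when the channel cancels none of the poles. However, they can be very badly conditioned, and they make no use of the small number of reflections.

Yeredor [1] proposed to look for the Finite Impulse Response (FIR) filter that makes the received autocorrelation sparsest. He gave conditions for consistency when sparsity is measured by the $\ell_0$ norm. Describing that minimization as NP-hard, he replaced it with an $\ell_1$ program, which performed well in simulations but has no consistency guarantee. This leaves a basic question: when sparsity determines the source, can some tractable method recover it?

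Positive results are known for related deconvolution problems, with separated spikes [3] or with random spikes and a rough initial filter [4]. Known hardness results for sparse vectors [5], [6] allow arbitrary matrices, whereas here the matrix is a convolution. Hardness of the related sparse polynomial multiple problem was conjectured in [7]. Moreover, hardness of one criterion would not exclude a different estimator that comes close to the true spectrum. The closest result we know that covers all efficient estimators is that of Zhang, Wainwright and Jordan [8], who obtain a gap from a worst-case complexity assumption for sparse regression with a specially chosen design.

We answer the question in the negative, assuming NP ≠ RP, and determine the best constant that an efficient estimator can guarantee. On a class of sparse, stably identifiable instances, a search has nearly the error $P/N$ of multipath-free estimation (Theorem 1). On the same class, efficient estimators cannot improve on ignoring the multipath (Theorem 2). Theorem 3 gives the same limit for replacements of the $\ell_0$ criterion of [1]. Theorem 4 shows that wider spacing restores tractability.

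The key observation is that a long, faint, periodic train of echoes can test a source filter against an arbitrary Boolean circuit. The received spectrum can be written down from the circuit alone, while the source behind its sparsest explanation encodes the satisfying input.

These are worst-case statements for growing $P$. They do not concern random channels or the fixed orders simulated in [1]. Three ingredients are borrowed: Sidon sets [9], the isolation theorem of Valiant and Vazirani [10], and the pruning of candidate lists used for membership comparable sets [11].

## 2. PROBLEM FORMULATION

Let $z$ denote the unit delay. We identify a sequence with the series $E=\sum_\ell E[\ell]z^\ell$ and write $E^*(z)=E(1/z)$. The norms $\|E\|_q$ refer to coefficients, and $\|E\|_0$ counts the nonzero ones. The symbol $\int$ denotes the mean over the unit circle.

Fix rational $\gamma,\varepsilon\in(0,1)$. Let $\Theta_P$ be the set of pairs $\theta=(A,B)$ of real polynomials with

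$$A(0)=B(0)=1,\quad \deg A\le P,\quad \|A-1\|_1\le\gamma,\quad \|B-1\|_1\le\gamma .$$

The source has spectrum $S_A=1/|A|^2$, and $B$ is the channel. The received signal $x$ is unit-variance white Gaussian noise filtered by $F=B/A$. Its autocorrelation is $R_\theta=FF^*$ and its spectrum is $S_x=|F|^2$. Both polynomials are minimum-phase, so $\int\log|A|=\int\log|B|=0$. Also,

$$\|F\|_1,\ \|1/F\|_1\le C_0:=\frac{1+\gamma}{1-\gamma}. \tag{1}$$

We call $\theta$ **sparse** if $\|B\|_0\le P^\varepsilon$, any two delays in $B$ differ by at least $P^{1-\varepsilon}$, and $\deg B\le P^{1+\varepsilon}$.

We call $\theta$ **$\kappa$-identifiable** if every $\theta'=(A',B')\in\Theta_P$ with $\|B'\|_0\le\|B\|_0$ satisfies

$$\|A'-A\|_\infty\le\kappa\,\|R_{\theta'}-R_\theta\|_\infty . \tag{2}$$

The competing channel $B'$ may have any spacing and any length. Let $\mathcal G_P$ be the class of sparse, $P^\varepsilon$-identifiable pairs.

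As in [1], accuracy is measured by the Itakura-Saito distance. When $\int\log S=0$, it equals

$$d(S,\hat S)=\int\left(S/\hat S-1+\log\hat S\right). \tag{3}$$

The critical value will be

$$\Delta(\gamma)=-\log(1-\gamma^2).$$

An estimator is **efficient** if it is a randomized algorithm running in time polynomial in $P$, with access to samples at finite precision. We also consider efficient estimators with **exact data**. These are given a finitely supported rational correlation sequence, and run in time polynomial in $P$ and its bit length. They need only succeed on instances that have such a sequence.

The output may be any description of a positive $\hat S$ from which the Fourier coefficients of $1/\hat S$ can be computed to a requested number of bits in polynomial time. AR models of any polynomial order and tables of spectral values both qualify.

## 3. ESTIMATION WITH AND WITHOUT A SEARCH

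Given $N$ samples, let $\hat R[\ell]$ be the unbiased sample correlation for $|\ell|\le N/2$, and zero otherwise. Suppose $\deg B\le Q$. The expansion $F=B\sum_j(1-A)^j$ gives

$$|R_\theta[\ell]|\le C_0^2\,\gamma^{(|\ell|-Q)/P}. \tag{4}$$

Each sample correlation is a quadratic form $\xi^TG\xi$ in a standard Gaussian vector, with $\|G\|_{\rm op}$ and $\|G\|_F^2$ both $O(1/N)$. The Hanson-Wright inequality [12] bounds the probability of a deviation $\vartheta$ from the mean by $2\exp(-c\min\{\vartheta^2/\|G\|_F^2,\ \vartheta/\|G\|_{\rm op}\})$. Suppose $N\ge4Q$ and $\gamma^{N/(4P)}\le N^{-1/2}$. A union bound and (4) then give

$$\|\hat R-R_\theta\|_\infty\le\eta_N:=C_1\sqrt{\log N/N} \tag{5}$$

with probability at least $1-1/N$, where $C_1$ depends only on $\gamma$.

The **fewest-echo fit** is any $(\hat A,\hat B)\in\Theta_P$ minimizing $\|\hat B\|_0$ among the pairs whose correlation is within $\eta_N$ of $\hat R$ in the norm $\|\cdot\|_\infty$.

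**Theorem 1.** *For large $P$, the following hold uniformly on $\mathcal G_P$.*

*(a) If $N\ge P^{1+2\varepsilon}$, then with probability at least $1-1/N$ the fewest-echo fit satisfies*
$$d(S_A,S_{\hat A})=O\!\left(P^{1+2\varepsilon}\log N/N\right).$$

*(b) A correlogram multiplied by $1/(1-\gamma^2)$ is an efficient estimator with error at most $\Delta(\gamma)+o(1)$, with probability $1-o(1)$.*

*Proof.* (a) On the event (5) the true pair is feasible, so $\|\hat B\|_0\le\|B\|_0$. By (2), $\|\hat A-A\|_\infty\le2P^\varepsilon\eta_N$. Since $\hat A/A$ is causal with constant term 1,

$$d(S_A,S_{\hat A})=\|(\hat A-A)/A\|_2^2\le\frac{P\,\|\hat A-A\|_\infty^2}{(1-\gamma)^2}.$$

(b) The two terms of $1/B=1-(B-1)/B$ are orthogonal. Hence $\|1/B\|_2^2\le1+\gamma^2\|1/B\|_2^2$, and

$$d\!\left(S_A,\frac{S_x}{1-\gamma^2}\right)=(1-\gamma^2)\|1/B\|_2^2-1+\Delta(\gamma)\le\Delta(\gamma).$$

Form the correlogram from lags up to $\Lambda=\lceil2P^{1+\varepsilon}\rceil$ and $N=\Lambda^3$ samples, and tabulate it at $\Lambda^2$ frequencies. By (4), (5) and Bernstein's derivative inequality, the table is uniformly within $o(1)$ of $S_x$. Since $S_x\ge C_0^{-2}$, the claim follows. □

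## 4. WRITING A CIRCUIT INTO A CONVOLUTION

A **labelled circuit** is a circuit of NAND gates with exactly one satisfying input and with $t$ marked gates. At the satisfying input, exactly one marked gate equals 1. Its index $\tau\in\{1,\dots,t\}$ is the **label**.

Take variables $y_1,\dots,y_p$ for the inputs, the gates and one slack per gate, numbering the marked gates first. Add variables $y_0$ and $y_{p+1},\dots,y_{2p}$. For every gate and every $1\le j\le p$, impose

$$y_{\rm in}+y_{\rm in'}+2y_{\rm gate}-y_{\rm slack}=2y_0,\qquad y_j+y_{p+j}=y_0,\qquad y_{\rm output}=y_0 . \tag{6}$$

For 0/1 values with $y_0=1$, the first equation forces the NAND relation and determines the slack. So (6) has exactly one 0/1 solution $\bar y$ with $\bar y_0=1$, and exactly $p$ of its other entries equal 1. Write (6) as $\Gamma y=0$, where $\Gamma$ is an integer matrix with $r$ rows. Each row satisfies $\sum_{j\ge1}|\Gamma_{\rho j}|\le5$.

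Fix rational constants $\lambda\in(0,1)$ and $\alpha\in(0,1/10]$. Put $\lambda_0=1$, $\lambda_j=\lambda$ for $1\le j\le t$, and $\lambda_j=\alpha/p$ for $j>t$. Set $c_j=\lambda_j\bar y_j$. Then $c_0=1$, $c_\tau=\lambda$, and the remaining $c_j$ sum to at most $\alpha$.

Next let

$$k=2p+1,\quad T=(4k+1)r,\quad s=14T^3,\quad \mathcal A=\{2Ti^2+i:1\le i\le T\}.$$

Then $\mathcal A\subset[1,s/4)$. A sum of two elements determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair. Thus $\mathcal A$ is a Sidon set. Assign a row $\rho(a)$ of $\Gamma$ to each $a\in\mathcal A$, using every row $4k+1$ times.

We work in the ring $\mathbb R[z]/(z^n-1)$, with

$$v_+=\sum_{a\in\mathcal A}\ \sum_{j=0}^{2p}\frac{\Gamma_{\rho(a)j}}{\lambda_j}\,z^{a-js}.$$

The construction has two versions.

| version | $n$ | $v$ | offset $o$ | $c$ |
|---|---|---|---|---|
| one-sided | $(2p+1)s$ | $v_+$ | $-s/2$ | $\sum_{j=0}^{2p}c_jz^{js}$ |
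| two-sided | $(4p+2)s$ | $v_++v_+^*$ | $n/2$ | $1+\sum_{j=1}^{2p}c_j(z^{js}+z^{-js})$ |

In both versions, define

$$\nu=\alpha/\|v\|_1\le1,\qquad w=1+\nu z^ov,\qquad u=w^{-1}.$$

Since $\|w-1\|_1=\alpha$, the inverse exists and $\|u-1\|_1\le2\alpha$. In the two-sided version, $w$ and $u$ are symmetric.

The coefficients of $w$ and $u$ are rational and can be computed from the circuit in polynomial time. Only $c$ depends on the unknown satisfying input.

**Lemma 1.** *(i) The element $wc$ vanishes at all positions $o+e$ with $|e|<s/2$. If $\tilde c$ is supported on multiples of $s$, then $(w\tilde c)[0]=\tilde c[0]$.*

*(ii) Let $0\le\eta<1/12$. Suppose that $\|\tilde c\|_0\le k$, that $\tilde c[0]\ge1/2$, and that $|(w\tilde c)[o+a]|\le\nu\eta$ for all $a\in\mathcal A$. Then at least $p$ of $\tilde c[s],\tilde c[2s],\dots,\tilde c[2ps]$ are nonzero. If exactly $p$ are, then*
$$|\tilde c[js]-\tilde c[0]c_j|\le\eta\qquad(0\le j\le2p).$$

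*Proof.* For any $\tilde c$, put $y_j=\tilde c[js]/\lambda_j$. The terms of $\tilde c$ at multiples of $s$ contribute exactly $(\Gamma y)_{\rho(a)}$ to $(v\tilde c)[a]$.

(i) If $\tilde c$ has no other terms, then $v\tilde c$ is supported on the residues $\pm\mathcal A$ modulo $s$. These do not include $-o$, which proves the second statement.

For $\tilde c=c$, only the positions $\pm a$ of the window $|e|<s/2$ can be occupied in $vc$. The coefficient at $a$ is $(\Gamma\bar y)_{\rho(a)}=0$. The coefficient at $-a$ is zero by support in the one-sided version and by symmetry in the other. Finally, $c$ itself has no term at any of the positions $o+e$.

(ii) A term of $\tilde c$ at a position $e\not\equiv0\pmod s$ affects $(v\tilde c)[a]$ only if $a-a'\equiv e$ or $a+a'\equiv e\pmod s$ for some $a'\in\mathcal A$. These sums and differences lie in $(-s/2,s/2)$. By the Sidon property, at most three values of $a$ are affected by each such term.

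Each row therefore keeps at least $k+1$ unaffected values of $a$, and $\tilde c[o+a]=0$ for at least one of them. At that value, $(w\tilde c)[o+a]=\nu(\Gamma y)_{\rho(a)}$. Hence $\|\Gamma y\|_\infty\le\eta$.

In particular $|y_j+y_{p+j}-y_0|\le\eta$, so each of the $p$ pairs contains a nonzero entry. Suppose each contains exactly one, and let $y'$ be the indicator of the support of $y$. Then $\|y-y_0y'\|_\infty\le\eta$, so $y_0\|\Gamma y'\|_\infty\le6\eta<1/2$. The integer vector $\Gamma y'$ must vanish, and thus $y'=\bar y$. Multiplying by $\lambda_j\le1$ completes the proof. □

## 5. THE LIMIT ON EFFICIENT ESTIMATORS

We first show that one estimate can beat the value $\Delta$ for only a bounded number of echo delays.

**Lemma 2.** *Let $0<g<1$, $\delta>0$, and $S_m=|1+gz^m|^{-2}$ for integers $m\ge1$. For any positive $\hat S$, at most $16(1-g)^{-4}\delta^{-2}$ values of $m$ satisfy $d(S_m,\hat S)\le\Delta(g)-\delta$.*

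*Proof.* Take $q$ such values, and let $\bar S$ be the average of their spectra. Averaging (3) and using $\xi-1\ge\log\xi$ gives $\int\log\bar S\le\Delta(g)-\delta$.

The Fourier series of $S_m$ is
$$(1-g^2)S_m=1+\sum_{l\ne0}(-g)^{|l|}z^{lm}.$$
For each fixed $l$, the $q$ monomials $z^{lm}$ are orthonormal. Thus $(1-g^2)\bar S=1+E$ with $\|E\|_2\le2/((1-g)\sqrt q)$.

Also $1+E\ge(1-g)/2$ on the circle, so $|\log(1+E)|\le2|E|/(1-g)$. It follows that $\delta\le4/((1-g)^2\sqrt q)$. □

We can now show that Theorem 1(b) is optimal.

**Theorem 2.** *Let $\delta>0$. Suppose that an efficient estimator, using samples or exact data, achieves*
$$d(S_A,\hat S)\le\Delta(\gamma)-\delta$$
*with probability at least $2/3$, for all large $P$ and all $(A,B)\in\mathcal G_P$. Then NP = RP.*

*Proof.* Fix a rational $g\in(0,\gamma)$ with $\Delta(g)\ge\Delta(\gamma)-\delta/4$. The constant $\alpha$ will be small in terms of $\gamma$, $g$ and $\delta$.

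**Step 1: the source and the channel.** Apply the one-sided construction to a labelled circuit, with $\lambda=g$. Represent ring elements by polynomials of degree less than $n$, and let $A_\circ$ represent $wc$. By Lemma 1(i), $A_\circ(0)=1$ and $\deg A_\circ\le n-s$.

Put $L=4n$ and $\mu=\alpha/(L+2)$. Using ordinary polynomial products, define

$$F_\circ=1+\mu z^nu\sum_{l=0}^{L}z^{ln},\qquad B_\circ=F_\circ A_\circ . \tag{7}$$

Both $A_\circ$ and $B_\circ$ are within $10\alpha$ of $1+gz^{\tau s}$ in the $\ell_1$ norm. We require $10\alpha\le\gamma-g$.

For any $h$ of degree less than $n$, write $uh=f+z^nf'$ with $f,f'$ of degree less than $n$. The consecutive blocks of $n$ coefficients of $F_\circ h$ are

$$h,\quad \mu f,\quad \underbrace{\mu(f+f'),\ \dots,\ \mu(f+f')}_{L\text{ middle blocks}},\quad \mu f'. \tag{8}$$

Here $f+f'$ is the ring product $uh$. For $h=A_\circ$ it equals $c$, so

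$$\|B_\circ\|_0\le L(p+1)+3n<L(p+2). \tag{9}$$

Let $\kappa=96C_0^3/(\mu\nu)$, and choose an integer $J$ of polynomial size with $J^\varepsilon\ge\max\{\kappa,(L+3)n\}$. Set

$$A=A_\circ(z^J),\quad B=B_\circ(z^J),\quad F=F_\circ(z^J),\quad P=J(n-s).$$

We have $J\le P\le nJ$ and $\deg B_\circ<(L+3)n$, and all delays are multiples of $J$. Hence $\theta=(A,B)$ is a sparse pair in $\Theta_P$.

The filter $F$ is computable from the circuit in polynomial time. So is $R_\theta=FF^*$, and finite-precision samples of $x$ can be simulated with negligible error in total variation.

**Step 2: identifiability.** Let $\theta'=(A',B')\in\Theta_P$ have $\|B'\|_0\le\|B\|_0$, and put $F'=B'/A'$. In the identity

$$\frac{R_{\theta'}-R_\theta}{FF'^*}=\frac{F'}{F}-\left(\frac{F}{F'}\right)^*,$$

the part with positive powers of $z$ is $F'/F-1$. Since $B'-FA'=A'F(F'/F-1)$, the bounds (1) give

$$\eta_0:=\|B'-FA'\|_\infty\le2C_0^3\|R_{\theta'}-R_\theta\|_\infty .$$

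Put $\eta=2\eta_0/(\mu\nu)$. It suffices to prove $\|A'-A\|_\infty\le24\eta$. This is trivial when $\eta\ge1/12$, so assume $\eta<1/12$.

Take the polyphase decomposition $A'=\sum_{i=0}^{J-1}z^iA'_i(z^J)$. Then $\deg A'_i\le n-s$ and $A'_0(0)=1$. By (9), one of the $L$ middle blocks, now of length $nJ$, contains at most $p+1$ taps of $B'$. Divide that block of $B'$ by $\mu$ and call its polyphase components $\tilde c_i$. By (8), with products taken in the ring,

$$\sum_i\|\tilde c_i\|_0\le p+1,\qquad \|\tilde c_i-uA'_i\|_\infty\le\eta_0/\mu,\qquad \|w\tilde c_i-A'_i\|_\infty\le\nu\eta . \tag{10}$$

The second bound gives $\tilde c_0[0]\ge1-2\alpha-1/24\ge1/2$. The positions $o+a$ lie between $n-s$ and $n$ modulo $n$, where $A'_0$ vanishes. So Lemma 1(ii) applies to $\tilde c_0$.

The $p$ taps required by the lemma, together with $\tilde c_0[0]$, exhaust the budget in (10). Therefore $\tilde c_i=0$ for $i\ne0$, and $\tilde c_0$ is supported on multiples of $s$. Lemma 1(i) and (10) give $|\tilde c_0[0]-1|\le\eta$, and then Lemma 1(ii) gives $\|\tilde c_0-c\|_\infty\le2\eta$.

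Using (10) once more, $\|A'_0-A_\circ\|_\infty\le5\eta$, and $\|A'_i\|_\infty\le\eta$ for $i\ne0$. This proves (2), so $\theta\in\mathcal G_P$.

**Step 3: an estimate gives a short list of labels.** Take $\alpha$ small enough that $S_{\tau sJ}\le e^{\delta/4}S_A$ on the circle. If the estimator succeeds, then (3) yields

$$d(S_{\tau sJ},e^{\delta/4}\hat S)\le d(S_A,\hat S)+\delta/4\le\Delta(g)-\delta/2 .$$

For $1\le j\le t$, compute $\int S_{jsJ}/\hat S$ to within $\delta/8$, using the geometrically convergent Fourier series of $S_{jsJ}$. If the computed value for $j$ does not exceed that for $\tau$, then

$$d(S_{jsJ},e^{\delta/4}\hat S)\le\Delta(g)-\delta/4 .$$

By Lemma 2, there are at most $t_0=\lceil256(1-g)^{-4}\delta^{-2}\rceil$ such $j$. Thus the $t_0$ labels with the smallest computed values include $\tau$.

Repeat independently a polynomial number of times, and keep the labels listed in more than half of the runs. At most $2t_0$ remain, and they include $\tau$ except with exponentially small probability.

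**Step 4: short lists solve the circuit.** Let a circuit have exactly one satisfying input. We maintain at most $2t_0$ distinct strings of equal length, one of which is a prefix of that input. Start from the empty string.

Extend every string by 0 and by 1. For each resulting string, add a marked gate that tests whether the input begins with it. This gives a labelled circuit with $t\le4t_0$, and Steps 1-3 reduce the list to at most $2t_0$ strings again. When the strings reach full length, test them all.

This finds the satisfying input in randomized polynomial time. By [10], such an algorithm for uniquely satisfiable circuits implies NP = RP. □

In these instances one strong echo hides the main feature of the source, and the faint echoes carry the information that identifies it. In fact $A$ divides $B$. Some common factor is unavoidable with exact data, since otherwise the Modified Yule-Walker equations would recover $A$.

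With samples, exact cancellation is not needed. Shrinking one echo gain by a positive amount below $2^{-P}$ makes $A$ and $B$ coprime. It changes the law of $N$ samples by only $O(\sqrt N2^{-P})$ in total variation. For polynomial $N$, both the success of the search and the limit on efficient estimators therefore persist on these coprime pairs.

## 6. THE $\ell_0$ CRITERION

The criterion of [1] counts the taps of the channel's autocorrelation, rather than those of the channel. With filter half-length $P$, it is

$$\min\ \|\tilde hR\|_0\quad\text{s.t.}\quad \operatorname{supp}\tilde h\subset[-P,P],\quad(\tilde hR)[0]=1. \tag{11}$$

Let $\mathcal L_P$ be the class of sparse pairs for which (11), with $R=R_\theta$, has a unique solution that is proportional to $AA^*$. On this class the criterion recovers the source exactly. Since the scale of $R$ is immaterial in (11), exact data here means a rational sequence that is a positive multiple of $R_\theta$.

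**Theorem 3.** *For estimators with exact data, Theorem 2 holds with $\mathcal L_P$ in place of $\mathcal G_P$.*

*Proof.* Choose $g$ as before, and apply the two-sided construction with $\lambda=g/(1+g^2)$. Put

$$K=(n-s)/2,\quad L=4n,\quad \mu=\alpha/(L+2),\quad \Lambda=3K+nL/2 .$$

By Lemma 1(i), $wc$ is represented by a symmetric Laurent polynomial $h$ supported on $[-K,K]$. Extend $u$ periodically and define

$$R_\circ[\ell]=\begin{cases}u[\ell]&|\ell|\le K,\\ \mu\,u[\ell]&K<|\ell|\le\Lambda,\\ 0&|\ell|>\Lambda.\end{cases}$$

We first produce the pair. Let $G=1+gz^{\tau s}$ and $E=(1+g^2)h/(GG^*)$. Both $\|E-1\|_1$ and $\|R_\circ-1\|_1$ are $O(\alpha)$, with constants depending only on $\gamma$. For small $\alpha$, the series for $\log E$ and $\log R_\circ$ converge in $\ell_1$. Writing $[\cdot]_+$ for the part with positive powers, set

$$A_\circ=G\exp[\log E]_+,\qquad F_\circ=\exp[\log R_\circ]_+,\qquad B_\circ=F_\circ A_\circ .$$

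Up to positive constants, $A_\circ$ and $F_\circ$ are the minimum-phase spectral factors of $h$ and $R_\circ$. By the Fejér-Riesz theorem, they are polynomials of degrees at most $K$ and $\Lambda$. Both $A_\circ$ and $B_\circ$ are within $O(\alpha)$ of $G$ in $\ell_1$.

Substitute $z^J$ for $z$, where $J$ has polynomial size and $J^\varepsilon\ge(L+3)n$, and put $P=JK$. For small $\alpha$ this gives a sparse pair in $\Theta_P$. Its correlation is proportional to $R=R_\circ(z^J)$, which is rational and computable from the circuit.

Now let $\tilde h$ be feasible in (11). Its polyphase components $\tilde h_i$ are supported on $[-K,K]$. Put $\tilde c_i=u\tilde h_i$ in the ring. The scaling constraint says exactly that $\tilde c_0[0]=1$.

For $2K<|\ell|\le\Lambda-K$ we have $(\tilde h_iR_\circ)[\ell]=\mu\tilde c_i[\ell]$. These lags make up $L$ full periods, so

$$\|\tilde hR\|_0\ge L\sum_i\|\tilde c_i\|_0 .$$

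The filter $h(z^J)$ is feasible, with $\tilde c_0=c$ and $\|c\|_0=k$. It costs at most $Lk+8K+1<L(k+1)$. Hence every minimizer has $\sum_i\|\tilde c_i\|_0\le k$.

Both $w\tilde c_0=\tilde h_0$ and $w\tilde c_0^*=\tilde h_0^*$ vanish at the positions $o+a$. Apply Lemma 1(ii) with $\eta=0$ to $\tilde c_0$ and to $\tilde c_0^*$. It requires $p$ taps on each side of the origin, which together with the tap at the origin exhausts $k=2p+1$. Thus $\tilde c_0=c$ and all other $\tilde c_i$ vanish.

The unique minimizer is therefore $h(z^J)$, which is proportional to $AA^*$. The pair belongs to $\mathcal L_P$, and Steps 3 and 4 of Theorem 2 apply unchanged. □

For an arbitrary circuit with no marked gates, the same counting shows that the optimum of (11) is below $L(k+1)$ exactly when the circuit is satisfiable. So (11) is NP-hard under deterministic reductions, which confirms the assertion in [1] for this structured program.

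## 7. MULTIPLE SENSORS AND WIDER SPACING

Additional sensors improved the simulated accuracy in [1]. They do not change the worst-case limit.

**Corollary.** *Theorem 2 remains true for any fixed number $I$ of sensors that receive the same source through distinct channels $B_i$ with $(A,B_i)\in\mathcal G_P$. This holds even if all auto- and cross-correlations are given exactly.*

*Proof.* For sensor $i$, replace the prefactor $z^n$ in (7) by $z^{in}$, and require also $J^\varepsilon\ge(L+I+2)n$. This only shifts the later blocks of (8), so Steps 1 and 2 hold for each sensor. The joint law depends only on the filters $B_i/A$, all of which are computable from the circuit. □

Wider spacing does help. The following bound does not depend on the total number of echoes.

**Theorem 4.** *Let $(A,B)\in\Theta_P$ be $\kappa$-identifiable, with delays at least $D$ apart. Let $Q\ge\max\{P,\deg B\}$ and $0<\eta\le1/2$. Given $P,Q,D,\eta$ and $(Q/\eta)^{O(1)}$ samples, an algorithm running in time $(Q/\eta)^{O(1+P/D)}$ attains error $O(P\kappa^2\eta^2)$ with probability at least $2/3$.*

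*Proof.* Let $\zeta=\eta/(CQ)$ for a large constant $C$. By (4) and (5), polynomially many samples give $\|\hat R-R_\theta\|_\infty\le\eta/5$. They also give a correlogram that is uniformly within a small multiple of $\zeta/Q$ of $S_x$.

The coefficients of $\log F$ are the Fourier coefficients of $\log S_x$ with positive index, and $\|\log F\|_1=O(1)$. Compute the first $Q$ of them by quadrature and exponentiate modulo $z^{Q+1}$. This gives $\hat F$ and $\hat W$ within $\ell_1$ distance $\zeta$ of $F$ and $1/F$ modulo $z^{Q+1}$.

At most $P/D$ echoes have delay at most $P$. Enumerate their delays, and their gains on a grid of step $\zeta/P$. One candidate $b$ is within $\ell_1$ distance $\zeta$ of $B\bmod z^{P+1}$. For that candidate,

$$\tilde A=b\hat W\bmod z^{P+1}\qquad\text{and}\qquad\tilde B=\tilde A\hat F\bmod z^{Q+1}$$

are within $C_2\zeta$ of $A$ and $B$, where $C_2$ depends only on $\gamma$.

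For every candidate, set the constant terms to 1 and soft-threshold the other coefficients by $C_2\zeta$. For the good candidate, no resulting coefficient exceeds the true one in magnitude. The resulting pair therefore lies in $\Theta_P$ and has at most $\|B\|_0$ paths. Its correlation is within $O(Q\zeta)\le\eta/5$ of $R_\theta$.

For each candidate in $\Theta_P$, compute the distance of its correlation from $\hat R$ to within $\eta/5$, using (4) to truncate. Accept it if the result is at most $3\eta/5$, and return an accepted candidate with the fewest paths. The good candidate is accepted, and every accepted correlation is within $\eta$ of $R_\theta$. So (2) gives $\|\hat A-A\|_\infty\le\kappa\eta$, and we conclude as in Theorem 1(a). □

The running time is polynomial when the spacing is proportional to $P$, and also when $P$ is fixed. Theorem 2 applies at spacing $P^{1-\varepsilon}$ for every fixed $\varepsilon>0$, so the critical spacing exponent is 1.

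## 8. CONCLUSION

For AR sources of growing order with integer-delay multipath, we determined the best worst-case error of efficient estimators on sparse, stably identifiable instances. Unless NP = RP, it is $-\log(1-\gamma^2)$, which is attained by ignoring the echoes. A search on the same instances has vanishing error from nearly linearly many samples.

Under the same assumption, no polynomial-time relaxation can reproduce all the successes of the $\ell_0$ criterion. A general guarantee for $\ell_1$ minimization, or for any other tractable method, must therefore use more than sparsity and identifiability. Spacing comparable to the AR order is one additional condition under which an efficient method exists.

## REFERENCES

[1] A. Yeredor, "Multipath mitigation in spectrum estimation using $\ell_1$ minimization," *Proc. EUSIPCO*, Lausanne, 2008.

[2] J.G. Proakis and D.G. Manolakis, *Digital Signal Processing: Principles, Algorithms and Applications*, 3rd ed., Prentice-Hall, 1996.

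[3] V. Saligrama and M. Zhao, "Compressed blind de-convolution," arXiv:0910.0239.

[4] Q. Sun and D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053.

[5] B.K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 24(2), pp. 227-234, 1995.

[6] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[7] M. Giesbrecht, D.S. Roche and H. Tilak, "Computing sparse multiples of polynomials," arXiv:1009.3214.

[8] Y. Zhang, M.J. Wainwright and M.I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," *Proc. COLT*, 2014.

[9] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, 16(4), pp. 212-215, 1941.

[10] L.G. Valiant and V.V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 47, pp. 85-93, 1986.

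[11] M. Ogihara, "Polynomial-time membership comparable sets," *SIAM J. Comput.*, 24(5), pp. 1068-1081, 1995.

[12] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 18, no. 82, 2013.
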